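\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}

\begin{document}

\title{Polynomial complexity of primal-dual path-following methods with the trust-region updating strategy and no proximity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article studies the primal-dual path-following method of Luo and Yao, whose time step is chosen by a trust-region updating strategy. Its known convergence theorem assumes a strictly feasible initial point and a proximity condition that the method never checks. We remove both assumptions. The positivity test is replaced by the usual fraction-to-the-boundary test, with any fraction $\theta<1$, and by a test on the duality gap that is vacuous at feasible points. The method then converges from every positive initial point on every solvable linear program. If the centering parameter is bounded away from zero, the proximity condition holds automatically. In that case the number of iterations is polynomial from a well-centered initial point that is feasible or sufficiently large. For $\theta\le0.9$ it is $O(n\log(1/\epsilon))$ and $O(n^3\log(1/\epsilon))$, respectively. Finally, we show that a safeguard is necessary: the original method stalls on a linear program with twelve variables, from a strictly feasible initial point.
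\end{abstract}

\section{Introduction}

The subject of this article is the linear programming problem
\begin{align}
 \min_{x\in\R^n} c^Tx \quad\text{subject to}\quad Ax=b,\ x\ge0, \label{LP}
\end{align}
with $A\in\R^{m\times n}$, together with its dual constraints $A^Ty+s=c$, $s\ge0$. Luo and Yao \cite{LY} solve it by damped primal-dual Newton steps. Their time step is doubled, kept or halved according to a trust-region ratio. Their main result \cite[Theorem 3.1]{LY} states that the duality measure $\mu_k$ tends to zero if the initial point is strictly feasible and all iterates satisfy the proximity condition
\begin{align}
 x_k^is_k^i\ge\gamma\mu_k,\quad i=1,\dots,n, \label{PROX}
\end{align}
for a constant $\gamma>0$. Their algorithm ensures neither hypothesis. Luo, Zhang and Xiao \cite[Theorem 3.1]{LZX} allow an infeasible initial point in a variant for monotone complementarity problems, but they still assume \eqref{PROX}. Neither theorem bounds the number of iterations.

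The same difficulty appears in the general theory of interior-point methods. Polynomial bounds are normally obtained by keeping the iterates in a neighborhood of the central path \cite{KMY,MTY,Wright} or by reducing a potential function \cite{Tanabe,TY}. For infeasible initial points, see \cite{KMM2,Mizuno,Zhang}. Implementations, however, usually just stop at a fixed fraction of the distance to the boundary \cite{LMS}. The closest earlier work on this question is due to Kojima, Megiddo and Mizuno \cite{KMM1}. For feasible iterates, they design two step rules that depend only on the distances to the boundary. One gives global convergence and the other an $O(nL)$ iteration bound. We know of no earlier polynomial bound for a primal-dual method that has no centrality test and may use a fixed fraction of the distance to the boundary, however short that distance is.

We obtain such a bound for the trust-region updating strategy. The fraction-to-the-boundary test prevents a product $x^is^i$ from ending far below the amount that the centering term has just added to it. The trust-region strategy prevents the next step from being more than twice as long. Together, these two facts keep the iterates in a neighborhood that the algorithm never computes. As a result, proximity becomes a conclusion, and convergence holds from every positive initial point, even when \eqref{LP} has no strictly feasible point. For fractions up to $0.9$, a feasible initial point and a centering parameter bounded below, our bound has the same order as that of the long-step method which enforces \eqref{PROX} \cite{KMY,Wright}.

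Section 2 describes the method. Section 3 proves its global convergence and the iteration bounds (Theorem \ref{MAIN}). Section 4 shows that the theorem of \cite{LY} becomes false if \eqref{PROX} is simply deleted (Theorem \ref{STALL}). Section 5 concludes. We write $\|\cdot\|$ for the Euclidean norm, $e$ for a vector of ones, $X=\mathrm{diag}(x)$ and $S=\mathrm{diag}(s)$.

\section{Path-following methods and the safeguarded trust-region updating strategy}

\subsection{The primal-dual path-following method}

We assume that $A$ has full row rank. For rank-deficient or noisy data, \eqref{LP} stands for the problem produced by the QR preprocessing of \cite[Section 2.4]{LY}. For $z=(x,y,s)$, let
\[
 F_\tau(z)=\big(Ax-b,\ A^Ty+s-c,\ Xs-\tau e\big).
\]
Fix $\sigma_{\min}\in[0,0.05]$ and let $\sigma(\mu)=\max\{\sigma_{\min},\min\{0.05,\mu\}\}$. The choice in \cite{LY} is $\sigma_{\min}=0$. At a point $z_k$ with $(x_k,s_k)>0$, set
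\[
 \mu_k=\frac{\|Ax_k-b\|_1+\|A^Ty_k+s_k-c\|_1+x_k^Ts_k}{n},\qquad
 \sigma_k=\sigma(\mu_k),\qquad \tau_k=\sigma_k\mu_k .
\]
Thus $n\mu_k$ is the $1$-norm of the KKT residual. The Newton direction $\Delta z_k$ is the unique solution of
\begin{align}
 \begin{bmatrix}A&0&0\\0&A^T&I\\S_k&0&X_k\end{bmatrix}
 \begin{bmatrix}\Delta x_k\\ \Delta y_k\\ \Delta s_k\end{bmatrix}=-F_{\tau_k}(z_k). \label{NEWTON}
\end{align}
A time step $\Delta t_k>0$ gives the trial point
\[
 z_k^+=z_k+\alpha_k\Delta z_k,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k}.
\]

\subsection{The trust-region updating strategy}

Fix $\theta\in(0,1)$. We call the trial point \emph{admissible} if
\begin{gather}
 x_k^+\ge(1-\theta)x_k,\qquad s_k^+\ge(1-\theta)s_k, \label{FTB}\\
 -\min\Big\{n\tau_k,\ n\alpha_k\mu_k+\frac{\tau_k}{4000}\Big\}
 \le\alpha_k\Delta x_k^T\Delta s_k\le\frac{n\mu_k}{4}. \label{GAP}
\end{gather}
The ratio of the actual reduction to the predicted reduction is
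\[
 \rho_k=\frac{\|F_{\tau_k}(z_k)\|-\|F_{\tau_k}(z_k^+)\|}{\alpha_k\|F_{\tau_k}(z_k)\|},
\]
and the next time step is
\begin{align}
 \Delta t_{k+1}=\begin{cases}
 2\Delta t_k,&\text{if $z_k^+$ is admissible and } |1-\rho_k|\le0.25,\\
 \Delta t_k,&\text{if $z_k^+$ is admissible and } 0.25<|1-\rho_k|\le0.75,\\
 \Delta t_k/2,&\text{otherwise.}\end{cases} \label{DT}
\end{align}
Algorithm \ref{ALG} collects these rules. A rejected trial always halves the time step and requires no new linear system.

\begin{algorithm}[ht]
\caption{The path-following method with the safeguarded trust-region updating strategy}\label{ALG}
\begin{algorithmic}[1]
\STATE Choose $\theta\in(0,1)$, $\sigma_{\min}\in[0,0.05]$ and any $z_0$ with $(x_0,s_0)>0$.
\STATE Set $\Delta t_0=\min\{0.9,\ \min_i x_0^is_0^i/\tau_0\}$.
\FOR{$k=0,1,2,\dots$}
\STATE Solve \eqref{NEWTON}, unless the previous trial was rejected. Compute $z_k^+$ and $\rho_k$.
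\STATE If $z_k^+$ is admissible and $\rho_k\ge10^{-6}$, accept it and set $z_{k+1}=z_k^+$. Otherwise set $z_{k+1}=z_k$.
\STATE Compute $\Delta t_{k+1}$ from \eqref{DT}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
The \emph{original method} of \cite{LY} is obtained by taking $\sigma_{\min}=0$ and $\Delta t_0=0.9$, and by calling a trial point admissible whenever $(x_k^+,s_k^+)>0$. Test \eqref{FTB} is the usual fraction-to-the-boundary rule. Test \eqref{GAP} always holds at a feasible point, where $\Delta x_k^T\Delta s_k=0$. It is a variant of the standard conditions on the gap in infeasible methods \cite{KMM2,Zhang}. Neither test compares an individual product $x^is^i$ with $\mu$.
\end{remark}

\section{Algorithm analysis}

In this section, $z_k$ is generated by Algorithm \ref{ALG}. We assume only that \eqref{LP} has a primal-dual optimal solution $z^*=(x^*,y^*,s^*)$. Define the constants
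\begin{gather*}
 \kappa=1-\theta,\qquad K=5+\frac1\kappa,\qquad p=4K\log\frac K\kappa,\qquad
 \delta=\min\Big\{\theta,\frac1{4000}\Big\},\\
 \gamma_0=\frac{\min_ix_0^is_0^i}{\mu_0},\qquad \gamma=\frac{\kappa\gamma_0}{K(2n)^p}.
\end{gather*}
Note that $K>6$, $p>40$ and $\gamma_0\le1$.

When a single trial is discussed, we drop the index $k$ and write components as subscripts. We put
\begin{gather*}
 v_i=x_is_i,\qquad a=\alpha\tau,\qquad \omega_i=\frac a{v_i},\qquad
 g_i=\alpha^2\Delta x_i\Delta s_i,\qquad U_i=\frac{x_i^+}{x_i},\qquad V_i=\frac{s_i^+}{s_i},\\
 \Gamma=\sum_i\frac{\tau}{v_i}+\frac n\sigma,\qquad C=\frac{n\alpha}{\sigma},\qquad
 B=\alpha\Gamma=\sum_i\omega_i+C .
\end{gather*}
The number $B$ is a scaled length of the step. We have $\sum_iv_i\le n\mu$, $\Gamma\ge20$ and $\alpha^2n\mu=aC$. The last block of \eqref{NEWTON} gives
\begin{align}
 v_i^+=x_i^+s_i^+=(1-\alpha)v_i+a+g_i,\qquad U_i+V_i=2-\alpha+\omega_i. \label{ID}
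\end{align}
As in \cite{MTY}, we use $4v_i\Delta x_i\Delta s_i\le(s_i\Delta x_i+x_i\Delta s_i)^2=(\tau-v_i)^2$. This inequality and \eqref{GAP} show that an accepted step satisfies
\begin{align}
 g_i\le\frac{a^2}{4v_i}+\frac{\alpha^2v_i}{4},\qquad
 \sum_ig_i\ge-a\Big(C+\frac1{4000}\Big). \label{G}
\end{align}

\begin{lemma}\label{BASIC}
Every accepted step satisfies
\begin{align}
 (1-\alpha)\mu\le\mu^+\le(1-\alpha/2)\mu,\qquad v^+\ge\kappa a e. \label{MU}
\end{align}
Every trial, accepted or not, satisfies $\omega_i\le2/\kappa$ for all $i$.
\end{lemma}

\begin{proof}
A step multiplies both linear residuals by $1-\alpha$. Hence
\[
 \mu^+=(1-\alpha)\mu+\alpha\tau+\alpha^2\Delta x^T\Delta s/n,
\]
and the bounds on $\mu^+$ follow from \eqref{GAP} and $\sigma\le0.05$. By \eqref{FTB} we have $(U_i-\kappa)(V_i-\kappa)\ge0$. Therefore \eqref{ID} gives
\begin{align}
 v_i^+/v_i=U_iV_i\ge\kappa(2-\kappa-\alpha+\omega_i)\ge\kappa\omega_i, \label{UV}
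\end{align}
that is, $v_i^+\ge\kappa a$.

At $k=0$, the choice of $\Delta t_0$ gives $\omega_i\le1$. A rejection decreases $a$ and leaves $v$ unchanged. After an accepted step, $\alpha_{k+1}\le2\alpha_k$ and $\tau_{k+1}\le\tau_k$. Thus $a_{k+1}\le2a_k\le(2/\kappa)\min_iv_{k+1}^i$.
\end{proof}

We now construct the neighborhood that the iterates cannot leave. Let
\[
 h(r)=\max_{0\le y\le1}(2y-y^2r)=\begin{cases}2-r,&r\le1,\\1/r,&r\ge1,\end{cases}
 \qquad N_t(v)=\sum_{i=1}^nh(v_i/t).
\]
The function $h$ is positive, nonincreasing and $1$-Lipschitz. Hence $N_t(v)$ is nondecreasing in $t$. It is a smoothed count of the products that lie below $t$. For $\ell>0$, define
\[
 \N(\ell)=\big\{v>0:\ N_t(v)\le(t/\ell)^{1/p}\ \text{for all }t>0\big\}.
\]
This set grows as $\ell$ decreases.

\begin{lemma}\label{SET}
\textup{(i)} If $v\ge Le$ with $L>0$, then $v\in\N((2n)^{-p}L)$.

\textup{(ii)} If $v>0$ and $N_t(v)\le(t/\ell)^{1/p}$ for all $t\ge\ell$, then $\sum_i1/v_i\le1/\ell$ and $v\in\N(\ell)$.

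\textup{(iii)} If $r,\xi\ge0$ and $\beta=1+\xi/2$, then $h(r+\xi)\le\beta^{-1}h(r/\beta)$.
\end{lemma}

\begin{proof}
(i) For $r>0$ we have $h(r)\le\min\{2,1/r\}$. So $N_t(v)\le2n\min\{1,t/L\}\le2n(t/L)^{1/p}$.

(ii) The inequality $N_\ell(v)\le1$ forces $v\ge\ell e$. Hence $\ell\sum_i1/v_i=N_\ell(v)\le1$. For $t<\ell$, it follows that $N_t(v)=t\sum_i1/v_i\le t/\ell\le(t/\ell)^{1/p}$.

(iii) For $y\in[0,1]$, let $y'=y/(1+\xi y/2)$. Then $2y'\ge2y-\xi y^2$, $y'\le y$ and $\beta y'\le1$. Consequently,
\[
 2y-y^2(r+\xi)\le2y'-y'^2r=\beta^{-1}\big(2\beta y'-(\beta y')^2r/\beta\big)\le\beta^{-1}h(r/\beta).\qedhere
\]
\end{proof}

The next lemma takes the place of the hypothesis \eqref{PROX}.

\begin{lemma}\label{INV}
Let $\ell_k=\gamma\sigma_k^2\mu_k$. Then $v_k\in\N(\ell_k)$ for all $k$.
\end{lemma}

\begin{proof}
The case $k=0$ follows from Lemma \ref{SET}(i). Since $\ell_k$ is nonincreasing, it suffices to show that an accepted step from $v\in\N(\ell)$, where $\ell=\gamma\sigma^2\mu$, gives $v^+\in\N(\ell)$.

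Let $L=(2n)^p\ell$, so that $L\le(\kappa/K)\sigma^2\mu$ and $(t/\ell)^{1/p}=2n(t/L)^{1/p}$. If $\kappa a\ge L$, then \eqref{MU} and Lemma \ref{SET}(i) finish the proof. We may therefore assume that $T:=Ka\le\sigma^2\mu$. We claim that
\begin{align}
 N_t(v^+)\le\Big(1-\frac a{4t}\Big)\Big(\frac t\ell\Big)^{1/p}
 \quad\text{for}\quad \max\{T,\ell\}\le t\le\sigma^2\mu. \label{CLAIM}
\end{align}

Fix such a $t$ and set
\[
 \xi=\frac at\le\frac1K,\qquad w_i=(1-\alpha)v_i+a,\qquad \bar g_i=\frac{a^2}{4v_i},\qquad
 d_i=\bar g_i+\frac{\alpha^2v_i}4-g_i .
\]
By \eqref{ID} and \eqref{G}, we have $d_i\ge0$, $v_i^+\ge w_i+\bar g_i-d_i$ and $\sum_id_i\le\sum_i\bar g_i+\frac54\alpha^2n\mu+a/4000$. Since $h$ is nonincreasing and $1$-Lipschitz,
\begin{align}
 N_t(v^+)\le\sum_i\Big[h\Big(\frac{w_i+\bar g_i}t\Big)+\frac{\bar g_i}t\Big]
 +\frac{5\alpha^2n\mu}{4t}+\frac{\xi}{4000}. \label{N1}
\end{align}

If $w_i+\bar g_i\le t$, the $i$th bracket equals $h(w_i/t)$. Suppose instead that $w_i+\bar g_i>t$. Lemma \ref{BASIC} gives $\bar g_i\le a/(2\kappa)$, so $v_i>t-a-a/(2\kappa)\ge t/2$. Since $rh(r)\ge3/4$ for $r\ge1/2$, we obtain
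\[
 \frac{\bar g_i}t=\frac{\xi^2t}{4v_i}\le\frac{\xi^2}3h(v_i/t).
\]
In both cases, the bracket is at most $h(w_i/t)+(\xi^2/3)h(v_i/t)$.

Let $\beta=1+\xi/2$. From $t\le\sigma\tau$ we get $\alpha=\xi t/\tau\le\xi/20$, and thus $\beta/(1-\alpha)\le1+\xi$. By Lemma \ref{SET}(iii),
\[
 h(w_i/t)\le\beta^{-1}h\Big(\frac{(1-\alpha)v_i}{\beta t}\Big)\le\beta^{-1}h\Big(\frac{v_i}{(1+\xi)t}\Big).
\]
So the sum of the brackets is at most $(\beta^{-1}+\xi^2/3)N_{(1+\xi)t}(v)$. Moreover, since $t\le\sigma^2\mu$ and $L\le\sigma^2\mu$,
\[
 \frac{5\alpha^2n\mu}{4t}=\frac58\xi^2\,\frac{2nt}{\sigma^2\mu}
 \le\frac58\xi^2\,2n\Big(\frac t{\sigma^2\mu}\Big)^{1/p}\le\frac58\xi^2\Big(\frac t\ell\Big)^{1/p}.
\]
We insert these estimates into \eqref{N1}. Using $v\in\N(\ell)$, $t\ge\ell$ and $\beta^{-1}+\xi^2/3\le1-\xi/2+7\xi^2/12\le1$, we obtain
\begin{align*}
 \frac{N_t(v^+)}{(t/\ell)^{1/p}}
 &\le\Big(\beta^{-1}+\frac{\xi^2}3\Big)\Big(1+\frac\xi p\Big)+\frac58\xi^2+\frac\xi{4000}\\
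 &\le1-\frac\xi2+\frac{29}{24}\xi^2+\frac\xi{40}+\frac\xi{4000}\le1-\frac\xi4,
\end{align*}
where the last step uses $\xi\le1/6$. This proves \eqref{CLAIM}.

Two ranges of $t\ge\ell$ remain. If $t>\sigma^2\mu$, then $t>L$ and $N_t(v^+)\le2n\le(t/\ell)^{1/p}$. If $\ell\le t<T$, then \eqref{CLAIM} holds at $T$. Since $v^+\ge\kappa ae$, the function $N_t(v^+)$ is linear in $t$ on $(0,\kappa a]$. Hence
\[
 N_t(v^+)\le\min\Big\{1,\frac t{\kappa a}\Big\}N_T(v^+)
 \le\Big(\frac t{\kappa a}\Big)^{1/p}\exp\Big(-\frac1{4K}\Big)\Big(\frac{Ka}\ell\Big)^{1/p}
 =\Big(\frac t\ell\Big)^{1/p},
\]
by the definition of $p$. Lemma \ref{SET}(ii) now gives $v^+\in\N(\ell)$.
\end{proof}

We turn to the time step. If $z_0$ is feasible, let $\chi=0$. Otherwise, choose $\chi\ge1$ with $x^*\le\chi x_0$ and $s^*\le\chi s_0$. For a tolerance $\epsilon\in(0,\mu_0)$, define
\[
 I_\epsilon=\{k:\mu_k>\epsilon\},\qquad \sigma_\epsilon=\sigma(\epsilon),\qquad
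 \Omega=\Big(1+\frac{4\chi^2n}{\sigma_\epsilon}\Big)^2,\qquad B_*=\frac{\kappa^2\delta}{64\,\Omega}.
\]
By \eqref{MU}, $I_\epsilon$ is an initial segment of the indices. Also, $\sigma_k\ge\sigma_\epsilon$ on $I_\epsilon$. In the following lemma, the infeasible case is treated by the standard argument of \cite{Mizuno,Zhang}; see also \cite[Chapter 6]{Wright}.

\begin{lemma}\label{SHORT}
If $k\in I_\epsilon$ and $\Omega B_k\le\delta$, then the trial is accepted and $\Delta t_{k+1}=2\Delta t_k$.
\end{lemma}

\begin{proof}
Let $D=(XS^{-1})^{1/2}$, $u=D^{-1}\Delta x$ and $w=D\Delta s$. We first show that
\begin{align}
 \|u\|^2\le\Omega\tau\Gamma,\qquad\|w\|^2\le\Omega\tau\Gamma. \label{DIR}
\end{align}
From \eqref{NEWTON}, $\|u+w\|^2=\sum_i(\tau-v_i)^2/v_i\le\tau\Gamma$. If $z_0$ is feasible, then $u^Tw=0$, and \eqref{DIR} follows.

Otherwise, let $\nu$ be the product of $1-\alpha_j$ over the accepted steps $j<k$. By \eqref{MU}, $\nu\mu_0\le\mu$. The points $z$ and $\bar z=\nu z_0+(1-\nu)z^*$ have the same linear residuals, so $(x-\bar x)^T(s-\bar s)=0$. Complementarity of $z^*$ gives $x_0^Ts^*+s_0^Tx^*\le\chi x_0^Ts_0$, and hence $\bar x^T\bar s\le\chi\nu x_0^Ts_0\le\chi n\mu$. Therefore
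\[
 \nu(s^Tx_0+x^Ts_0)\le s^T\bar x+x^T\bar s=x^Ts+\bar x^T\bar s\le2\chi n\mu .
\]
Put $f=\nu D^{-1}(x_0-x^*)$ and $f'=\nu D(s_0-s^*)$. Since $|x_0-x^*|\le\chi x_0$ and $|s_0-s^*|\le\chi s_0$,
\[
 \|f\|+\|f'\|\le\frac{\chi\nu(s^Tx_0+x^Ts_0)}{\sqrt{\min_iv_i}}
 \le\frac{2\chi^2n}{\sigma}\frac{\tau}{\sqrt{\min_iv_i}}\le\frac{2\chi^2n}{\sigma}\sqrt{\tau\Gamma}.
\]
The vector $D(u+f)$ lies in the null space of $A$, and $D^{-1}(w+f')$ lies in the range of $A^T$. Thus $u+f$ and $w+f'$ are orthogonal, and neither is longer than their sum. It follows that $\|u\|$ and $\|w\|$ are at most $\|u+w\|+2(\|f\|+\|f'\|)$. This proves \eqref{DIR}.

From \eqref{DIR} and $\tau/v_i\le\Gamma$, we get
\[
 |U_i-1|=\frac{\alpha|u_i|}{\sqrt{v_i}}\le\sqrt\Omega\,B\le\theta,
\]
and likewise $|V_i-1|\le\theta$. We also get $\alpha\sum_i|\Delta x_i\Delta s_i|\le\alpha\|u\|\|w\|\le\delta\tau$. Hence \eqref{FTB} and \eqref{GAP} hold.

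Finally, $F_\tau(z^+)=(1-\alpha)F_\tau(z)+(0,0,g)$. Since $m\le n$,
\[
 \|F_\tau(z)\|\ge\frac{\|F_\tau(z)\|_1}{\sqrt{3n}}\ge\frac{n(\mu-\tau)}{\sqrt{3n}}\ge\tau .
\]
Consequently, $|1-\rho|\le\|g\|/(\alpha\|F_\tau(z)\|)\le\delta<0.25$.
\end{proof}

\begin{lemma}\label{LOWER}
For all $k\in I_\epsilon$, we have $B_k\ge B_*$.
\end{lemma}

\begin{proof}
If $\Delta t_k>1$, then $B_k\ge\Gamma_k/2\ge10$. Otherwise $B_k\ge\Delta t_k\Gamma_k/2$. It therefore suffices to prove $\Delta t_k\Gamma_k\ge2B_*$, which we do by induction. The choice of $\Delta t_0$ gives $\Delta t_0\Gamma_0\ge1$. If $\Delta t_k>1$, then $\Delta t_{k+1}\Gamma_{k+1}\ge10$. So we may assume $\alpha_k\le1/2$.

Since $\sigma(\mu)/\mu$ is nonincreasing, \eqref{MU} shows that an accepted step has $\tau^+\ge(1-\alpha)^2\tau$. It also has $\sigma^+\le\sigma$ and, by \eqref{ID}, $v_i^+\le(1+\omega_i/2)^2v_i$. A rejected step leaves $\Gamma$ unchanged. In both cases,
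\begin{align}
 \Gamma_{k+1}\ge\Big(\frac{1-\alpha_k}{1+\max_i\omega_i/2}\Big)^2\Gamma_k. \label{GAM}
\end{align}
If $\Omega B_k\le\delta$, then $\alpha_k$ and all $\omega_i$ are at most $\delta$, so $\Gamma_{k+1}\ge\Gamma_k/2$. By Lemma \ref{SHORT}, $\Delta t_{k+1}\Gamma_{k+1}\ge\Delta t_k\Gamma_k$.

If $\Omega B_k>\delta$, then $\Delta t_k\Gamma_k>\delta/\Omega$. By \eqref{GAM} and $\omega_i\le2/\kappa$, we have $\Gamma_{k+1}\ge\kappa^2\Gamma_k/16$. Hence $\Delta t_{k+1}\Gamma_{k+1}\ge\kappa^2\delta/(32\Omega)=2B_*$.
\end{proof}

For $\theta\le0.9$, we can also control $\sum_i\log v_i$. This sum is the barrier part of the Tanabe--Todd--Ye potential \cite{Tanabe,TY}.

\begin{lemma}\label{LOG}
If $\theta\le0.9$, then every accepted step satisfies
\[
 \sum_i\log(v_i^+/v_i)\ge B/400-5C .
\]
\end{lemma}

\begin{proof}
We repeatedly use $\log(1-r)\ge-2r$ for $0\le r\le0.6$, and $2n\alpha\le C/10$.

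Suppose first that $B<1/10$. By \eqref{G}, the positive parts of the $g_i$ sum to at most $aB/4$. So their negative parts $g_i^-$ sum to at most $a(B/4+C+1/4000)\le a/7$, and $\sum_ig_i^-/v_i\le B/7$. By \eqref{ID}, $v_i^+/v_i\ge(1+\omega_i)(1-\alpha-g_i^-/v_i)$. Hence
\[
 \sum_i\log\frac{v_i^+}{v_i}\ge\frac{B-C}2-2n\alpha-\frac{2B}7\ge\frac B5-C .
\]

Now suppose that $B\ge1/10$. We claim that, for every $i$,
\begin{align}
 \log\frac{v_i^+}{v_i}-\frac{0.9\,g_i}a\ge\frac{\omega_i}{200}-2\alpha-\frac{3\alpha^2}{\omega_i}. \label{SCALAR}
\end{align}
Write $\omega=\omega_i$, $d=\omega-\alpha$ and $P=(U_i-1)(V_i-1)=g_i/v_i$. Lemma \ref{BASIC} gives $\omega\le20$. Since $U_i,V_i\ge0.1$ and $U_i+V_i=2+d$, we have $-0.9(d+0.9)\le P\le d^2/4$. The left side of \eqref{SCALAR} equals
\[
 \phi(P)=\log(1+d+P)-0.9P/\omega .
\]
This function is concave, so it suffices to check the two endpoints.

At the right endpoint, we use $1+d/2\ge(1+\omega/2)(1-\alpha/2)$, $d^2\le\omega^2+\alpha^2$ and $2\log(1+\omega/2)\ge(\omega/10)\log11\ge0.239\,\omega$. They give
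\[
 \phi(d^2/4)\ge0.239\,\omega-2\alpha-0.225(\omega+\alpha^2/\omega),
\]
which implies \eqref{SCALAR}.

At the left endpoint, we use $1.9+d\ge(1.9+\omega)(1-\alpha/1.9)$ and $\alpha\le0.1+2.5\alpha^2$. They give
\[
 \phi=\log\frac{1.9+d}{10}+0.81+\frac{0.81(0.9-\alpha)}\omega
 \ge\log\frac{1.9+\omega}{10}+0.81+\frac{0.64}\omega-2\alpha-\frac{3\alpha^2}\omega .
\]
By $\log r\ge1-1/r$, $3\le(0.94+0.8)^2$ and the Cauchy--Schwarz inequality,
\[
 \log\frac{1.9+\omega}{10}\ge\log0.3+1-\frac3{1.9+\omega}
 \ge-0.204-\frac{0.94^2}{1.9}-\frac{0.8^2}\omega\ge-0.67-\frac{0.64}\omega .
\]
Since $0.81-0.67\ge\omega/200$, this proves \eqref{SCALAR}.

We sum \eqref{SCALAR} over $i$. Using $\sum_i\alpha^2/\omega_i\le C$ and \eqref{G}, we obtain
\[
 \sum_i\log\frac{v_i^+}{v_i}\ge\frac{B-C}{200}-\frac C{10}-3C-0.9\Big(C+\frac1{4000}\Big)\ge\frac B{400}-5C .\qedhere
\]
\end{proof}

These lemmas yield the global convergence and the complexity of Algorithm \ref{ALG}. Let $N_\epsilon$ be the number of accepted steps in $I_\epsilon$. It equals the number of Newton systems solved before $\mu_k\le\epsilon$.

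\begin{theorem}\label{MAIN}
Assume that \eqref{LP} has an optimal solution. For every $\theta\in(0,1)$, every $\sigma_{\min}\in[0,0.05]$ and every $z_0$ with $(x_0,s_0)>0$, Algorithm \ref{ALG} has the following properties.

\textup{(i)} $X_ks_k\ge\gamma\sigma_k^2\mu_ke$ for all $k$, and $\lim_{k\to\infty}\mu_k=0$.

\textup{(ii)} Let $0<\epsilon<\mu_0$, $\Lambda=1+2\log(\mu_0/\epsilon)$ and $\alpha_*=\gamma\sigma_\epsilon B_*/2$. Then
\[
 N_\epsilon\le\frac\Lambda{\alpha_*}=\frac{128K}{\kappa^3\delta}\cdot\frac{(2n)^p\,\Omega\,\Lambda}{\gamma_0\sigma_\epsilon},
\]
and at most $N_\epsilon+\log_2(1/\alpha_*)$ trials in $I_\epsilon$ are rejected.

\textup{(iii)} If $\theta\le0.9$, then
\[
 N_\epsilon\le\frac{25600}{\kappa^2\delta}\;n\,\Omega\,\Big(\log\frac1{\gamma_0}+\frac{5\Lambda}{\sigma_\epsilon}\Big).
\]
\end{theorem}

\begin{proof}
By Lemmas \ref{INV} and \ref{SET}(ii), $\sum_i1/v_k^i\le1/(\gamma\sigma_k^2\mu_k)$. This gives the inequality in (i). It also gives $\Gamma_k\le1/(\gamma\sigma_k)+n/\sigma_k\le2/(\gamma\sigma_k)$. By Lemma \ref{LOWER}, $\alpha_k\ge\alpha_*$ for all $k\in I_\epsilon$.

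Let $\sum'$ denote summation over the accepted steps in $I_\epsilon$. If $k\in I_\epsilon$, then by \eqref{MU} the accepted steps $j<k$ have $\sum\alpha_j\le2\log(\mu_0/\epsilon)$. Since $\alpha_k<1$, we conclude that $\sum'\alpha_k\le\Lambda$. Hence $N_\epsilon\le\Lambda/\alpha_*$.

If $R$ rejections precede an index $k\in I_\epsilon$, then $\alpha_*\le\Delta t_k\le2^{N_\epsilon-R}$. So $I_\epsilon$ is finite. Its last trial is accepted, and (ii) follows. Since $\epsilon$ is arbitrary, $\mu_k\to0$.

For (iii), we sum Lemma \ref{LOG} over the accepted steps in $I_\epsilon$. The logarithms telescope. For every $k$, the arithmetic-geometric mean inequality gives $\sum_i\log(v_k^i/v_0^i)\le n\log(1/\gamma_0)$. Together with Lemma \ref{LOWER}, this yields
\[
 N_\epsilon B_*\le{\sum}'B_k\le400\,n\Big(\log\frac1{\gamma_0}+\frac{5\Lambda}{\sigma_\epsilon}\Big).\qedhere
\]
\end{proof}

\begin{remark}
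Fix $\theta$ and $\sigma_{\min}>0$, and let $\epsilon\le\mu_0/2$. Part (i) then gives the proximity condition \eqref{PROX}, with the constant $\gamma\sigma_{\min}^2$. The bounds on $N_\epsilon$ take the following form.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}\hline
Initial point & $\theta\le0.9$ & any $\theta<1$\\ \hline
strictly feasible & $O\big(n\log\frac{\mu_0}{\gamma_0\epsilon}\big)$ & $O\big(\frac{n^p}{\gamma_0}\log\frac{\mu_0}\epsilon\big)$\\ \hline
$x_0=s_0=\zeta e$, $\zeta\ge\|(x^*,s^*)\|_\infty$ & $O\big(n^3\log\frac{\mu_0}{\gamma_0\epsilon}\big)$ & $O\big(\frac{n^{p+2}}{\gamma_0}\log\frac{\mu_0}\epsilon\big)$\\ \hline
\end{tabular}
\end{center}
The second row covers the type of initial point used in the code of \cite{LY}. For $\sigma_{\min}=0$ and $\epsilon\le0.05$, the two rows acquire the factors $\epsilon^{-1}$ and $\epsilon^{-3}$, respectively.
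\end{remark}

\begin{remark}
The proof also contains the theorem of \cite{LY}. In parts (i) and (ii), the validity of \eqref{FTB} at accepted steps is used only to obtain positivity and $v^+\ge\kappa ae$. The value of $\Delta t_0$ is used only to obtain $\Delta t_0\le1$, $\Delta t_0\Gamma_0\ge1$ and $\omega_i\le2/\kappa$ at $k=0$. Hence (i) and (ii) hold for the original method from a strictly feasible point, provided that, for some $\kappa\in(0,1)$, we have $v_0\ge\kappa a_0e$ and $v_{k+1}\ge\kappa\alpha_k\tau_ke$ at all accepted steps. Since $\mu_{k+1}\ge\tau_k$ at feasible points, \eqref{PROX} implies this condition.
\end{remark}

\section{A stalling example}

We now show that the original method can fail. Failures are known for the long-step affine scaling method \cite{Masc} and for interior-point methods on nonconvex problems \cite{WB}. In our example the problem is linear, the iterates are strictly feasible and $\sigma_k=0.05$ throughout. The iterates approach a cycle of five boundary points, and each accepted time step is half of the previous one. The symbols introduced below are local to this section.

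\subsection{The limiting cycle}

Components of vectors in $\R^5$ are indexed by $0,\dots,4$ modulo $5$. For a small $\lambda\ge0$, define a skew-symmetric circulant matrix $M$ and a map $w$ by
\[
 (Mu)_i=u_{i-1}-u_{i+1}-(1-\lambda)(u_{i-2}-u_{i+2}),\qquad w(u)=e+Mu .
\]
A damped Newton step followed by a cyclic shift of the components will correspond to $H=0$, where
\[
 H_i(u,u',\alpha,\tau)=u'_{i+1}w_i(u)+w_{i+1}(u')u_i-(2-\alpha)u_iw_i(u)-\alpha\tau .
\]
Since $M$ is skew-symmetric and commutes with the shift,
\begin{align}
 u^Tw(u)=e^Tu,\qquad \sum_iH_i=e^Tu'-(1-\alpha)e^Tu-5\alpha\tau. \label{SUMH}
\end{align}

\begin{lemma}\label{CYCLE}
For every small $\lambda>0$ there are $\bar u,\xi\in\R^5$ and $\bar\tau>0$ such that, with $\bar w=w(\bar u)$ and $\eta=M\xi$, the following statements hold.

\textup{(i)} $\bar u_3=\bar u_4=\bar w_4=0$, and $\xi_3,\xi_4,\eta_4>0$.

\textup{(ii)} $H(\bar u+t\xi,\ \bar u+t\xi/2,\ t,\ \bar\tau)=O(t^2)$ as $t\to0$.

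\textup{(iii)} The Jacobian $J_0=\partial H/\partial u$ at $(\bar u,\bar u,0,\bar\tau)$ is nonsingular.

\textup{(iv)} As $\lambda\to0$, we have $\bar u\to(1,1,1,0,0)$, $\bar w\to(1,1,1,2,0)$, $\bar\tau\to14/25$,
\[
 \xi\to\tfrac1{25}(10,-2,-12,0,14),\qquad \eta\to\tfrac1{25}(4,8,2,-14,0).
\]
\end{lemma}

\begin{proof}
For $u=(u_0,u_1,u_2,0,0)$, the vector $w=w(u)$ is given by
\begin{gather*}
 w_0=1-u_1+(1-\lambda)u_2,\qquad w_1=1+u_0-u_2,\qquad w_2=1+u_1-(1-\lambda)u_0,\\
 w_3=1+u_2-(1-\lambda)(u_1-u_0),\qquad w_4=1-u_0-(1-\lambda)(u_2-u_1).
\end{gather*}
Consider the three equations $w_4=H_0=H_1=0$, with $u'=u$ and $\alpha=0$. At $\lambda=0$ they are solved by $u_0=u_1=u_2=1$. Differentiating them with respect to $\lambda$ at this point gives a linear system equivalent to
\[
 \dot u_1=\dot u_0+\dot u_2,\qquad -1=2\dot u_0=2\dot u_2+1 .
\]
This system has the unique solution $(\dot u_0,\dot u_1,\dot u_2)=(-\frac12,-\frac32,-1)$. So the implicit function theorem gives a smooth solution $\bar u(\lambda)$. Along it, $\dot w_0=-1/2$ and $\dot w_3=0$ at $\lambda=0$. Therefore
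\begin{align}
 \bar w_3-2\bar w_0=\lambda+O(\lambda^2). \label{SLACK}
\end{align}
The equations $H_3=H_4=0$ hold because $\bar u_3=\bar u_4=\bar w_4=0$. Then $H_2=0$ follows from \eqref{SUMH}.

Statement (ii) now amounts to the five linear equations
\begin{align}
 \tfrac12(\bar w_i\xi_{i+1}+\bar u_i\eta_{i+1})+(\bar w_{i+1}-2\bar w_i)\xi_i+(\bar u_{i+1}-2\bar u_i)\eta_i=\bar\tau-\bar u_i\bar w_i. \label{FIRST}
\end{align}
We add the equation $\xi_3=\eta_4$ and solve for $(\xi,\bar\tau)$. Equations $i=3,4$ become
\begin{align}
 \xi_4=4\xi_3+\frac{2\bar\tau}{\bar w_3},\qquad
 (\bar u_0+4\bar w_0)\,\xi_3=\bar\tau\,\frac{\bar w_3-2\bar w_0}{\bar w_3}. \label{XI}
\end{align}
At $\lambda=0$ they give $\xi_3=\eta_4=0$ and $\xi_4=\bar\tau$, and $\eta_4=0$ means $\xi_1=\xi_0+\xi_2$. Equations $i=0,1,2$ then read
\[
 \xi_0=\tfrac52\bar\tau-1,\qquad \xi_2=2\xi_0-\tfrac12\bar\tau-1,\qquad 2\xi_2=1-\tfrac72\bar\tau .
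\]
Their unique solution gives the values in (iv). Thus the $6\times6$ system is nonsingular for small $\lambda$, and its solution is continuous in $\lambda$. This proves (ii) and (iv). The signs in (i) follow from \eqref{SLACK} and \eqref{XI}.

It suffices to prove (iii) at $\lambda=0$. There, $J_0f=0$ means that $f$ and $f'=Mf$ satisfy
\[
 f_0+f_0'=0,\qquad f_1+f_1'=0,\qquad f_2'=0,\qquad f_3=0,\qquad f_4+f_4'=0 .
\]
Adding the first equation to the second gives $f_0=0$. Adding it to the last gives $f_4=0$. The third then gives $f_1=0$, and the first gives $f_2=0$.
\end{proof}

\subsection{The exact trajectory}

Fix a small $\lambda>0$. For a small $t_0>0$, let
\[
 t_j=2^{-j}t_0,\qquad \alpha_j=\frac{t_j}{1+t_j},\qquad
 \tau_j=\bar\tau\prod_{l\ge j}(1-0.95\alpha_l)^{-1}=\bar\tau+O(t_j).
\]

\begin{lemma}\label{ORBIT}
There is $q\in(1,2)$ such that, for every small $t_0$, some sequence $u^j\in\R^5$ satisfies
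\[
 H(u^j,u^{j+1},\alpha_j,\tau_j)=0,\qquad\|u^j-\bar u-t_j\xi\|\le t_j^q,\qquad j=0,1,\dots
\]
\end{lemma}

\begin{proof}
Let $J_1=\partial H/\partial u'$ at $(\bar u,\bar u,0,\bar\tau)$. By Lemma \ref{CYCLE}(iii), the polynomial $\det(J_0+\zeta J_1)$ is not identically zero. Choose $q\in(1,2)$ so that it has no root of modulus $2^{-q}$. On $|\zeta|=1$ we then have a Laurent expansion
\[
 (J_0+2^{-q}\zeta J_1)^{-1}=\sum_{l\in\mathbb Z}G_l\zeta^l,\qquad\sum_l\|G_l\|<\infty,
\]
with real matrices $G_l$. For a bounded sequence $(\varphi_l)_{l\ge0}$, put $(G\varphi)_j=\sum_{l\ge0}G_{l-j}\varphi_l$. The operator $G$ is bounded in the supremum norm. Comparing coefficients gives
\[
 J_0(G\varphi)_j+2^{-q}J_1(G\varphi)_{j+1}=\varphi_j,\qquad j\ge0 .
\]
Write $u^j=\bar u+t_j\xi+t_j^qf_j$ and define
\[
 \varphi_j(f)=J_0f_j+2^{-q}J_1f_{j+1}-t_j^{-q}H(u^j,u^{j+1},\alpha_j,\tau_j).
\]
By Lemma \ref{CYCLE}(ii), $\sup_j\|\varphi_j(0)\|=O(t_0^{2-q})$. On the ball $\sup_j\|f_j\|\le1$, the two Jacobians of $H$ differ from $J_0$ and $J_1$ by $O(t_0)$. So $\varphi$ has Lipschitz constant $O(t_0)$ there. For small $t_0$, the map $f\mapsto G\varphi(f)$ is therefore a contraction of this ball into itself. Its fixed point gives the required sequence.
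\end{proof}

\begin{theorem}\label{STALL}
There are a problem \eqref{LP} with $m=6$ and $n=12$ and a strictly feasible initial point for which the original method of \cite{LY}, run without an iteration limit, satisfies $\mu_k\ge11$ for all $k$.
\end{theorem}

\begin{proof}
We choose $\lambda$ small, and then $t_0=0.9\cdot2^{-r}$ with a large integer $r$. Let
\[
 \hat M=\mathrm{diag}(M,0)\in\R^{6\times6},\qquad A=[-\hat M\ \ I],\qquad b=e,\qquad c=(e,0).
\]
With $u^j$ from Lemma \ref{ORBIT}, define $\hat u^j\in\R^6$ by $\hat u_i^j=u_{i+j}^j$ for $i=0,\dots,4$ and $\hat u_5^j=120\tau_j-e^Tu^j$. Let $\hat w^j=e+\hat M\hat u^j$, and let $z^j$ be the point
\[
 x=(\hat u^j,\hat w^j),\qquad y=-\hat u^j,\qquad s=(\hat w^j,\hat u^j).
\]
It satisfies $Ax=b$ and $A^Ty+s=c$. By Lemmas \ref{CYCLE} and \ref{ORBIT}, $u^j$ and $w(u^j)$ are positive, and $\hat u_5^j$ is close to $64.2$. So $z^j$ is strictly feasible. Its duality measure is $e^T\hat u^j/6=20\tau_j\ge20\bar\tau>11$. Hence at $z^j$ the method uses $\sigma=0.05$ and $\tau=\tau_j$.

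From \eqref{SUMH} and $\tau_{j+1}=(1-0.95\alpha_j)\tau_j$, we get $\hat u_5^{j+1}=(1-\alpha_j)\hat u_5^j+\alpha_j\tau_j$. Together with $H=0$, this gives
\[
 \hat u_i^{j+1}\hat w_i^j+\hat w_i^{j+1}\hat u_i^j=(2-\alpha_j)\hat u_i^j\hat w_i^j+\alpha_j\tau_j,\qquad i=0,\dots,5 .
\]
Thus $(z^{j+1}-z^j)/\alpha_j$ solves \eqref{NEWTON} at $z^j$. In other words, $z^{j+1}$ is the trial point for the time step $t_j$.

Next we check that this trial passes the ratio test. Let $\pi^j\in\R^6$ have the entries $u_i^jw_i(u^j)$, $i=0,\dots,4$, and $\hat u_5^j$. Then $\|F_\tau(z^j)\|=\sqrt2\,\|\pi^j-\tau e\|$. As $t_0\to0$, uniformly in $j$,
\[
 \pi^j-\tau_je\to\bar r,\qquad(\pi^j-\pi^{j+1})/\alpha_j\to d .
\]
Here $\bar r_i=\bar u_i\bar w_i-\bar\tau$ and $d_i=(\bar w_i\xi_i+\bar u_i\eta_i)/2$ for $i\le4$, and $\bar r_5=d_5=119\bar\tau-e^T\bar u$. So the ratio tends to $\bar r^Td/\|\bar r\|^2$. As $\lambda\to0$,
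\[
 \bar r\to(0.44,\,0.44,\,0.44,\,-0.56,\,-0.56,\,63.64),\qquad d\to(0.28,\,0.12,\,-0.2,\,0,\,0,\,63.64).
\]
Hence the ratio exceeds $0.99$ for all $j$, and the trial is accepted.

Finally, the step from $z^j$ to $z^{j+1}$ moves one component of $x$ from $u_2^j$, which is close to $1$, to $u_3^{j+1}=O(t_j)$. A time step $\Delta t\ge2t_j$ has $\alpha\ge1.5\alpha_j$. It makes this component negative, so it is rejected and halved.

At $z^0$, the method therefore halves the time step $0.9$ until it equals $t_0$. After accepting $t_j$, it tries $2t_j$, $t_j$ or $t_j/2$, and halves until it reaches $t_{j+1}$. By induction, its distinct iterates are exactly $z^0,z^1,\dots$. The QR preprocessing of \cite{LY} does not affect this conclusion. It only permutes the variables and rotates the equations, which changes neither the steps nor the ratios.
\end{proof}

\section{Conclusions}

With a positivity test alone, the path-following method with the trust-region updating strategy can stall. With any fraction-to-the-boundary test, and a gap test at infeasible points, it converges from every positive initial point and needs no proximity condition. For $\theta\le0.9$ and $\sigma_{\min}>0$, it solves $O(n\log(1/\epsilon))$ Newton systems from a feasible initial point.

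Two questions remain open. For $\theta>0.9$, the degree $p$ of our bound is large and grows as $\theta\to1$, and we do not know whether it can be made independent of $\theta$. For the original centering rule $\sigma_{\min}=0$, our bounds are polynomial in $1/\epsilon$, and we do not know whether a bound polynomial in $\log(1/\epsilon)$ holds.

\end{document}
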